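\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ppoly}{\ensuremath{\mathrm{P}/\mathit{poly}}}
\newcommand{\E}[1]{\mathbb{E}_{x\sim #1}}

\title{Why Is the Best Model of a Pseudorandom Generator Nearly Uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fortnow proved that if a \Ppoly-computable distribution $\mu$ with
polynomially-bounded max-entropy fits the output of a cryptographic
pseudorandom generator no worse than the uniform distribution $U$, then
$\KL(U\|\mu)$ is negligible.

We prove this theorem by counting. Sort the losses of $\mu$ on all strings,
and separately on the outputs of the generator. After a negligible shift, the
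first list lies below the second term by term, and adding up finishes the
proof. The distinguisher makes a single comparison. It computes no logarithm
and flips no coins, and the analysis has no integral and no rounding error.

The same two lists give Fortnow's statistical version of the theorem, which
has no max-entropy condition, and his extension to arbitrary
indistinguishable distributions.
\end{abstract}

\section{Introduction}

\begin{quote}
The theory of chance consists in reducing all the events of the same kind to
a certain number of cases equally possible \dots

\hfill -- Pierre-Simon Laplace~\cite{Laplace}
\end{quote}

Train an efficient model on pseudorandom strings. It could tie the uniform
distribution by learning nothing. Could it also tie, or win, while holding
strong opinions about which strings are likely? The main theorem of Lance
Fortnow's paper on machine learning and complexity~\cite{Fortnow} says no.
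Such a model must itself be nearly uniform.

One can see why from the way the model ranks the strings. If the generator put
noticeably more than its share of outputs above some point in the ranking,
then checking whether a string lies above that point would break the
generator. So, counting one output per $n$-bit seed, the $(i+k)$-th best
output is no better than the $i$-th best string, where $k$ is a negligible
fraction of $2^n$. This pairs almost every string with its own output whose
loss is at least as large. A model that does well on the outputs therefore
does well on all strings, which only a nearly uniform model can.

In Section~\ref{prevsec}, we compare this argument with the earlier ones.
Fortnow's proof is already short, so what we save is mostly machinery and not
length. Section~\ref{prelimsec} fixes the definitions. In
Section~\ref{mainsec}, we prove the theorem in full, and then reuse the lists
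for its two companions.

\section{Previous Work}
\label{prevsec}

The three asymptotic statements in this paper are all Fortnow's. They are
Theorem~6.3, Corollary~6.5 and Theorem~6.1 in the revised arXiv version
of~\cite{Fortnow}. Our contribution is the proof.

\subsection{How Our Proof Differs from Fortnow's}

Fortnow first shows that a model has nearly the same expected loss on any two
indistinguishable distributions. His distinguisher accepts $x$ with
probability proportional to $\log(1/\mu(x))$. This takes an algorithm for
evaluating logarithms to many bits, a coin with the resulting bias, and an
account of the error, since the ideal bias can be irrational. Our
distinguisher only asks whether $\mu(x)\geq\mu(z)$ for a fixed string $z$, so
all three steps disappear.

The closest argument to ours is in his appendix~\cite[Theorem~C.2]{Fortnow}.
To bound the loss of a next-bit predictor, he writes each expected loss as an
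integral of tail probabilities, converts every real threshold into a
finite-precision test, and integrates the advantages. That method, applied to
whole strings, would also prove the main theorem. We keep his idea of
thresholding the model's probability, and replace the integral formula and the
continuum of thresholds with one inequality between two finite lists.

To drop the max-entropy condition, Fortnow mixes $\mu$ with the uniform
distribution, bounds the cost of mixing, reruns his proof on the mixture,
applies Pinsker's inequality and transfers the result back to $\mu$. Our lists
tolerate infinite losses, so we can work with $\mu$ itself.

\subsection{Other Related Work}

Marc Finzi, Shikai Qiu, Yiding Jiang, Pavel Izmailov, Zico Kolter and Andrew
Wilson~\cite{Finzi} earlier used likelihood thresholds to show that efficient
models need nearly $n$ bits to describe pseudorandom strings. Trading
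real-valued distinguishers for Boolean ones is familiar in the study of
computational entropy; see for example Maciej
Sk\'orski~\cite[Appendix~B]{Skorski}. Parikshit Gopalan, Lunjia Hu, Michael
Kim, Omer Reingold and Udi Wieder~\cite{GHKRW} derive guarantees on loss from
indistinguishability in supervised learning. Noam Mazor, Andrew Morgan and
Rafael Pass~\cite{MMP} relate next-token prediction to monotone compression
and pseudoentropy.

Pairing two lists in sorted order is a classical idea, the finite form of the
quantile coupling~\cite{Lindvall}. The resulting bound, that two averages
differ by at most the range times the largest gap between the distribution
functions, is a form of Koksma's inequality~\cite[Chapter~2]{KN}. We cite
these for credit and do not assume them.

\section{Preliminaries}
\label{prelimsec}

We follow the definitions in~\cite{Fortnow}. Distributions come in families,
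one on $\{0,1\}^n$ for each $n$, and $U$ is the uniform one. We write $\log$
for base 2 and $\ln$ for base $e$. A function is \emph{negligible} if it is
eventually below every inverse polynomial.

\subsection{Information Theory}

The \emph{loss} of $\mu$ on $x$ is $\log(1/\mu(x))\geq 0$, and the
\emph{max-entropy} of $\mu$ is its largest loss. The KL-divergence is
$\KL(D\|\mu)=\E{D}[\log(D(x)/\mu(x))]\geq 0$, and the statistical difference
is $\Delta(D,\mu)=\frac12\sum_x|D(x)-\mu(x)|$. Since $U(x)=2^{-n}$, every $D$
satisfies
\begin{equation}
\label{losseq}
\KL(D\|\mu)-\KL(D\|U)=\E{D}[\log(1/\mu(x))]-n.
\end{equation}

A distribution $\mu$ is \emph{\Ppoly-computable} if polynomial-size circuits
compute $\sum_{y\leq x}\mu(y)$, as a numerator and a denominator. Subtracting
consecutive values gives $\mu(x)$, so such circuits can also decide, given $x$
and $z$, whether $\mu(x)\geq\mu(z)$. This is the only computation we need.

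\subsection{Cryptography}

The \emph{advantage} of an algorithm between two distributions is the absolute
difference of its acceptance probabilities on them. The distributions are
\emph{computationally indistinguishable} if every \Ppoly\ algorithm has
negligible advantage. A \emph{cryptographic pseudorandom generator} is a
polynomial-time map $G$ from seeds of length $\ell<n$ to $\{0,1\}^n$ whose
output on a uniform seed is computationally indistinguishable from $U$.

\section{Pseudorandomness as Counting}
\label{mainsec}

We start with the main theorem.

\begin{theorem}[Fortnow]
\label{mainthm}
Let $G$ be a cryptographic pseudorandom generator with output distribution
$D$, and let $\mu$ be \Ppoly-computable with max-entropy at most a polynomial
$M=M(n)$. If $\KL(D\|\mu)\leq\KL(D\|U)$, then $\KL(U\|\mu)$ is negligible.
\end{theorem}

\begin{proof}
Pad the seeds with ignored bits so that there are $N=2^n$ of them. Let
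$a_1\leq\dots\leq a_N$ be the losses of the $N$ strings, and
$b_1\leq\dots\leq b_N$ the losses of the $N$ outputs of $G$, one per seed.
By~\eqref{losseq}, $\sum_i b_i\leq nN$ and
$\KL(U\|\mu)=\frac1N\sum_i a_i-n$.

Let $T_z$ be the test that accepts $x$ when $\mu(x)\geq\mu(z)$. Let $k$ be the
maximum, over all strings $z$, of the number of outputs $T_z$ accepts minus
the number of strings it accepts. (A least likely $z$ shows $k\geq0$.) With a
maximizing $z$ as advice, $T_z$ is a \Ppoly\ algorithm with advantage $k/N$,
so $k/N$ is negligible.

If $z$ has loss $b_{i+k}$, then $T_z$ accepts at least $i+k$ outputs, and
hence at least $i$ strings. These strings have loss at most $b_{i+k}$, so
\begin{equation}
\label{shifteq}
a_i\leq b_{i+k}\qquad\text{for }1\leq i\leq N-k.
\end{equation}
The last $k$ of the $a_i$ are at most $M$ and the first $k$ of the $b_i$ are
nonnegative, so
\begin{equation}
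\label{sumeq}
\sum_i a_i\leq\sum_i b_i+kM.
\end{equation}
Thus $\KL(U\|\mu)\leq Mk/N$, which is negligible.
\end{proof}

That is the entire proof of the main theorem.\footnote{It also covers a
real-valued $\mu$ that circuits can only approximate. Form the lists and tests
from approximations within $2^{-M-n}$ of $\mu(x)$, capped at 1. Each loss
moves by $O(2^{-n})$, and the counting never uses that the values sum to 1.}
The bound $M$ entered only at the end, to pay for the $k$ unpaired strings.
Without it we can leave those strings out and still get statistical closeness.

\begin{corollary}[Fortnow]
\label{sdcor}
Let $D$ be as in Theorem~\ref{mainthm}, and let $\mu$ be \Ppoly-computable,
with no condition on its max-entropy. If $\KL(D\|\mu)\leq\KL(D\|U)$, then
$\Delta(U,\mu)$ is negligible.
\end{corollary}

\begin{proof}
Define the lists and $k$ as before, allowing $a_i=\infty$. We still have
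$\sum_i b_i\leq nN$, a negligible $k/N$, and~\eqref{shifteq}. Hence
$\sum_{i\leq N-k}a_i\leq nN$.

Let $r_i=2^{n-a_i}$ be $N$ times the probability of the $i$-th string, so the
$r_i$ have average 1. Let $B$ be the average of the $\sqrt{r_i}$. Dropping the
last $k$ terms and using $e^t\geq1+t$,
\[
NB\geq\sum_{i\leq N-k}\Big(1+\frac{\ln2}{2}(n-a_i)\Big)
\geq N-k-\frac{\ln 2}{2}\,nk.
\]
So $2(1-B)\leq(n+2)k/N$. We finish with the usual Hellinger estimate. By
Cauchy--Schwarz,
\[
\Delta(U,\mu)^2
=\Big(\frac1{2N}\sum_i|\sqrt{r_i}-1|\,(\sqrt{r_i}+1)\Big)^2
\leq(1-B)(1+B)\leq2(1-B)\leq\frac{(n+2)k}{N}.\qedhere
\]
\end{proof}

The counting also did not care where the two lists came from.

\begin{theorem}[Fortnow]
\label{genthm}
Let $D$ and $D'$ be computationally indistinguishable, and let $\mu$ be
\Ppoly-computable with max-entropy at most a polynomial $M$. Then the expected
losses of $\mu$ on $D$ and on $D'$ differ negligibly.
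\end{theorem}

\begin{proof}
Fix $n$. We claim that for any two distributions $D$ and $D'$,
\[
\E{D'}[\log(1/\mu(x))]-\E{D}[\log(1/\mu(x))]
\leq M\max_z\Big(\Pr_{x\sim D}[T_z\text{ accepts }x]
-\Pr_{x\sim D'}[T_z\text{ accepts }x]\Big).
\]
Both sides are continuous in $D$ and $D'$, so we may assume their
probabilities are rational, with some common denominator $N$. Enter the loss
of each $x$ exactly $ND'(x)$ times in the list $a$ and $ND(x)$ times in the
list $b$. The maximum on the right is then $k/N$, the arguments
for~\eqref{shifteq} and~\eqref{sumeq} are unchanged, and~\eqref{sumeq} divided
by $N$ is the claim.

For indistinguishable $D$ and $D'$ the maximum is negligible, by taking the
best $z$ as advice. Exchanging $D$ and $D'$ gives the other direction.
\end{proof}

\section{Conclusions}

To break a generator, we never need the size of a model's loss, only which of
two strings the model prefers. Pseudorandomness keeps the generator's outputs
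from getting more than $k$ places ahead in that order, and each place costs at
most $M/N$ bits of average loss.

Our test does use a string of advice. This is free in Fortnow's setting, where
both the models and the adversaries are nonuniform. His randomized
distinguisher needs no advice beyond the model's, so it remains the more
direct route for uniform models and generators secure only against uniform
adversaries.

\section{Future Work}

Fortnow asks what near-optimal models look like when the data is only partly
pseudorandom. Theorem~\ref{genthm} answers this when $D$ is indistinguishable
from a \Ppoly-computable $D'$ with polynomially-bounded max-entropy. Applying
it to both $\mu$ and $D'$ shows that any $\mu$ of the same kind that fits $D$
as well as $D'$ does has negligible $\KL(D'\|\mu)$. When there is no such $D'$
we have no second list to compare against, and our argument leaves his
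question open.

\section*{AI Methodology Statement}

Claude (Anthropic) produced the proofs and the text of this paper. They have
not been refereed or formally verified.

\end{document}
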